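# How Embedding Dimension and Receptive Field Limit Metric Learning for Instance Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning is used to segment neurons and other objects that extend far beyond the receptive field of the network. It has not been known whether its objective can be met on such objects at all. We determine when a network with finite receptive field can have zero discriminative loss on every window of size $w$, for all segmentations of a $d$-dimensional image into connected, same-looking instances of arbitrary shape and size. For $w\ge 8$, this is possible if and only if the embedding dimension $k$ satisfies $k\ge2$ in the plane, or $k\ge d+1$ for $d\ge3$. Volumes thus need exactly four embedding dimensions, and neither coordinate inputs nor noise can make up for a missing one. Whenever the task is solvable, the smallest sufficient receptive field has radius $\Theta(w^{1+(d-1)/k})$. This optimum is attained by a U-Net with valid convolutions and learnt upsampling that receives no coordinates and can be run in tile-and-stitch mode.

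## 1. Introduction

Metric learning approaches instance segmentation by predicting an embedding vector for each pixel, such that every instance forms a tight cluster and different clusters lie far apart [4]. Whether CNNs can produce such embeddings has been disputed. Novotny et al. [16] observed that a shift equivariant network gives identical objects identical embeddings, and proposed to add pixel coordinates. Rumberger et al. [19] showed that a U-Net [18] with $l$ pooling layers and pooling factor $f$ need only be equivariant to shifts by $f^l$, so that it can tell up to $f^{dl}$ identical objects apart. They also found tile sizes for which tile-and-stitch agrees with whole-image inference. They left open whether the network can at the same time keep each object's embeddings together, and they asked whether learnt upsampling makes coordinate inputs obsolete.

Both questions are hardest for objects that are larger than the receptive field. Distant parts of such an object receive their embeddings independently, and the network has to reconcile them along the object without colliding with any neighbor. In neuron reconstruction, Lee et al. [12] stitch affinities because the embeddings of different patches can be inconsistent. Existing guidance on the output dimension comes from sphere packing [10], from graph coloring [9, 11, 20], and from experiments with losses that only separate nearby objects [3]. Packing and coloring arguments ask whether a good labeling of a given image exists. For the discriminative loss one always does, even in dimension one, since the instances can be numbered. The difficulty is to compute it from local views.

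We solve this problem for connected instances of arbitrary shape (Theorem 1). We find the smallest embedding dimension for every image dimension $d\ge2$, and the smallest receptive field, up to a constant factor, for every feasible embedding dimension. The lower bounds hold for all architectures with finite receptive field, including those with coordinate inputs. The matching upper bound is attained by a plain U-Net. In terms of worst-case capacity, this answers both questions of [19].

The bound on the dimension uses the Borsuk–Ulam theorem [15], which has also been used to bound the latent dimension of networks on sets [21]. The construction adapts several known ideas. Random placement followed by local perturbation comes from the thick embeddings of Gromov and Guth [8]; see also [2, 17]. Applying the Lovász local lemma at successively finer scales, with summable losses, is due to Leighton, Maggs and Rao [13]. Our deterministic use of the local lemma follows Fischer and Ghaffari [6], and the planar case uses the gluing of rectangle crossings familiar from percolation [7]. In contrast to the embedding and routing problems of [8, 13], the network here cannot tell which of the fragments it sees belong to the same object.

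## 2. Analysis of Local Embeddings

Fix an image dimension $d\ge2$, an embedding dimension $k\ge1$, a pooling factor $f\ge2$, a norm $\|\cdot\|$ on $\mathbf R^k$, and margins $0<\delta_{\rm v}<\delta_{\rm d}$. The letters $c,C$ denote positive constants that depend only on these data and may change from line to line. We write $|\cdot|$ for the maximum norm, and use it for distances unless stated otherwise.

As in [19], a *U-Net* has $l$ downsampling and $l$ upsampling blocks, max-pooling by the factor $f$, and skip connections. A *U-Net instance* is a U-Net with specific weights. We use valid convolutions, ReLUs, upsampling by transposed convolution, and a linear output layer.

**Definition 1 (Segmentations and Pieces).** A *segmentation* $\mathcal S$ is a partition of $\mathbf Z^d$ into *instances* that are connected with respect to nearest-neighbor adjacency. A *piece* of a box $X$ is a connected component of $A\cap X$ for some instance $A$. The *boundary map* of $\mathcal S$ is the binary $d$-channel image that records whether $x$ and $x+\mathbf e_i$ lie in different instances.

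The pieces of a box can be read off from the boundary map on that box. In general, one cannot read off whether two pieces belong to the same instance.

**Definition 2 (Rules of Radius $r$).** A *rule* assigns to each segmentation $\mathcal S$ an embedding $E_{\mathcal S}:\mathbf Z^d\to\mathbf R^k$. It has *radius* $r\in\mathbf N$ if $E_{\mathcal S}(x)$ is determined by $x$ and by the unlabeled partition that $\mathcal S$ induces on $x+[-r,r]^d$.

That the partition is unlabeled expresses that instances look the same. Any network with finite receptive field is a rule of finite radius when applied to the boundary map, or to any other image rendered locally from the partition. The dependence on $x$ is arbitrary, so all positional encodings are covered.

**Definition 3 (Exactness).** A *$w$-window* is a translate of $\{0,\dots,w-1\}^d$. For a piece $P$ of a window, let $\mu_P$ be the mean of $E_{\mathcal S}$ over $P$. A rule is *$w$-exact* if, for every segmentation and every $w$-window,

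$$
\begin{aligned}
\|E_{\mathcal S}(x)-\mu_P\|&\le\delta_{\rm v} &&\text{for all pieces } P \text{ and all } x\in P,\\
\|\mu_P-\mu_{P'}\|&\ge 2\delta_{\rm d} &&\text{for all pieces } P,P' \text{ of different instances.}
\end{aligned}
$$

These conditions say that the pull and push terms of the discriminative loss [4] vanish. We disregard its regularizer. Pieces of the same instance are not compared with each other, which is the convention used for training on patches in [12, 14].

**Theorem 1 (Optimal Dimension and Receptive Field).** *Let $k^*=2$ for $d=2$, and $k^*=d+1$ for $d\ge3$.*

**(a)** *If $k<k^*$, then for every rule of finite radius there are a segmentation, an 8-window, and two pieces of different instances in it whose embeddings have intersecting convex hulls. In particular, no such rule is $w$-exact for any $w\ge8$.*

**(b)** *For $w\ge2$, every $w$-exact rule has radius at least $c\,w^{1+(d-1)/k}-Cw$.*

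**(c)** *If $k\ge k^*$, then for every $w$ some U-Net instance, whose only input is the boundary map, is $w$-exact. Both its receptive radius and $f^l$ are at most $C\,w^{1+(d-1)/k}$.*

The last sentence of (a) follows from the first, because exactness confines the two convex hulls to disjoint balls. We prove (a) and (b) in this section and (c) in Section 3.

A map on a cube is *multi-affine* if it is affine in each coordinate separately. It is determined by its corner values. Its value at a point is a convex combination of these, with weights that depend only on the point. On a face, only the corners of that face have nonzero weight.

### 2.1. Too few embedding dimensions

**Proof of Theorem 1(a).** In Part I, for $d\ge3$, we construct two interwoven instances that can trade places anywhere in the image. The difference of their embeddings then defines an odd map on a $d$-sphere. Part II treats the plane.

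**Part I: $d\ge3$ and $k\le d$.** We define two disjoint sets $D^+,D^-\subset\{0,1,2,3\}^d$, reading coordinate indices modulo $d$.

- A point of $\{1,2\}^d$ belongs to $D^+$ if at most one coordinate equals 2, and to $D^-$ if at most one coordinate equals 1. These two *cores* are connected, and they are disjoint because $d\ge3$.
- A point with $x_i=3$ and all other coordinates in $\{1,2\}$ belongs to $D^+$ if $x_{i+1}=1$, and to $D^-$ otherwise.
- A point with $x_i=0$ and all other coordinates in $\{1,2\}$ belongs to $D^+$ if $x_{i+2}=1$, and to $D^-$ otherwise.

The last two rules cut a plate into two connected halves. The half in $D^+$ contains the point whose other coordinates all equal 1, which is adjacent to the core of $D^+$. The same holds for $D^-$ with 2 in place of 1. Hence $D^+$ and $D^-$ are connected.

Put $D_n^\pm=4n+D^\pm$ for $n\in\mathbf Z^d$. Facing plates of adjacent blocks are cut along different coordinates. Therefore each of $D_n^+,D_n^-$ touches each of $D_{n+\mathbf e_i}^+,D_{n+\mathbf e_i}^-$. It follows that for every $\chi:\mathbf Z^d\to\{+,-\}$, the set

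$$A_\chi=\bigcup_n D_n^{\chi(n)}$$

is connected, and so is its intersection with any 8-window made of $2^d$ blocks. Let $\mathcal S_\chi$ consist of $A_\chi$, $A_{-\chi}$, and the remaining pixels as singletons. Then $\mathcal S_\chi=\mathcal S_{-\chi}$.

Consider a rule of radius $r$. Fix pixels $p_n^\pm\in D_n^\pm$, set

$$V_\chi(n)=E_{\mathcal S_\chi}\big(p_n^{\chi(n)}\big)-E_{\mathcal S_\chi}\big(p_n^{-\chi(n)}\big),$$

and extend $V_\chi$ to $\mathbf R^d$ multi-affinely on each unit cube. We have $V_{-\chi}=-V_\chi$, and $V_\chi(u)$ depends only on the signs $\chi(n)$ with $|n-u|\le r+2$. A zero of $V_\chi$ equates a convex combination of embeddings of $A_\chi$ with one of $A_{-\chi}$, all taken from one 8-window. It therefore suffices to find a zero.

Choose $M>d(d+1)(r+2)$. Let $\beta_i(u)=u_i/M$ for $1\le i\le d$, and $\beta_0=1-\sum_{i\ge1}\beta_i$. Let $\iota(n)$ be the least index that maximizes $\beta_i(n)$, so that $\beta_{\iota(n)}(n)\ge1/(d+1)$. For $\theta\in\{+,-\}^{d+1}$, put $\chi_\theta(n)=\theta_{\iota(n)}$.

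If $\beta_i(u)=0$ and $|n-u|\le r+2$, then $\beta_i(n)<1/(d+1)$, so $\iota(n)\ne i$. Thus

$$\beta_i(u)=0\quad\Longrightarrow\quad V_{\chi_\theta}(u)\text{ does not depend on }\theta_i.\tag{1}$$

For $y=(y_0,\dots,y_d)$ with $\sum_i|y_i|=1$, define

$$\Psi(y)=V_{\chi_\theta}\big(M|y_1|,\dots,M|y_d|\big),$$

where $\theta$ is any sign vector with $\theta_iy_i\ge0$ for all $i$. At the point of evaluation, $\beta_i$ equals $|y_i|$. So by (1), $\Psi$ is well defined. It is continuous on each closed orthant, hence continuous, and $\Psi(-y)=-\Psi(y)$. By the Borsuk–Ulam theorem [15], a continuous odd map from a $d$-sphere to $\mathbf R^k$ with $k\le d$ has a zero.

**Part II: $d=2$ and $k=1$.** Let $M=r+2$. Consider the two segmentations $\{A,\mathbf Z^2\setminus A\}$ given by

$$A=\{x_2\ge0,\ x_1<M\}\cup\{x_2\ge2M\}\qquad\text{and}\qquad A=\{0\le x_2<2M,\ x_1<3M\}.$$

In each, the interface is a single polygonal line. Suppose that the convex hulls in question, which are now intervals, are always disjoint. Consecutive adjacent pairs $x\in A$, $y\notin A$ along the interface lie in a 2-window with exactly two pieces. Hence the sign of $E(x)-E(y)$ is nonzero and constant along the interface.

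The pixels $(0,0)$ and $(0,-1)$ have the same views in both segmentations, and $A$ is the upper instance there in both. So the two signs agree. The pixels $(2M,2M)$ and $(2M,2M-1)$ also have the same views in both, but there $A$ is the upper instance in one segmentation and the lower instance in the other. So the two signs differ, a contradiction. ∎

### 2.2. Too small a receptive field

**Proof of Theorem 1(b).** Consider a $w$-exact rule of radius $r$. Let $\mathcal S$ be the partition into lines parallel to $\mathbf e_1$. The $w^{d-1}$ vectors

$$E_{\mathcal S}(0,y),\qquad y\in\{0,\dots,w-1\}^{d-1},$$

come from different instances in one window. They are therefore at least $2(\delta_{\rm d}-\delta_{\rm v})$ apart in $\|\cdot\|$.

For each such $y$, form a segmentation $\mathcal S_y$ as follows. Cut off all lines after $x_1=r$, and add the half-space $\{x_1>r\}$ to the half-line through $(0,y)$. The view of $(0,y)$ is unchanged. The pixel $(2r+1,0)$ sees a single instance, so its embedding $E_*$ does not depend on $y$.

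In $\mathcal S_y$, these two pixels are joined within their instance by a path that splits into at most $\lceil(2r+1)/(w-1)\rceil+1$ subpaths, each contained in a window. The embeddings at the ends of a subpath differ by at most $2\delta_{\rm v}$. So all $w^{d-1}$ vectors lie within $C(r/w+1)$ of $E_*$. Comparing volumes gives $w^{d-1}\le C(r/w+1)^k$, as claimed. ∎

## 3. Analysis of the Capacity of U-Nets

We construct the embedding from coarse to fine. The coarsest scale scatters the long objects over a region of embedding space just large enough to hold those that pass through one window. Each finer scale evens out their density by a smaller perturbation. At the finest scale, only boundedly many objects compete for any location in embedding space, and a last perturbation separates them.

### 3.1. Slowly Varying Embeddings (thus Avoiding False Splits)

**Units.** Let $K\ge w$ be a power of $f$, to be chosen of order $w$ in Section 3.3. Place pixel $x$ at the point $(x+(\frac12,\dots,\frac12))/K$. Until the final step, all lengths refer to these positions. Each pixel lies in the interior of a unique *unit cell* of the integer grid, and windows have diameter less than $\eta=w/K$. No constant below depends on $K$ or $w$.

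**Scales.** Let $m=3\cdot2^d+5$, and let $j_0\ge1$ be a constant to be fixed in Lemma 3. Put

$$T_j=f^j,\qquad s_j=T_j^m,\qquad b_j=T_j^{m-2},\qquad h_j=T_j^{m-3}.$$

Let $J$ be the least integer above $j_0$ with $s_J^k\ge2dK^{d-1}$. Once $j_0$ is fixed,

$$s_J\le C K^{(d-1)/k}.\tag{2}$$

The perturbation amplitudes are $a_J=s_J$ and $a_j=T_j^{m-1}$ for $j<J$. We also use radii $R_J=2s_J$ and $R_{j-1}=R_j+s_j$. These grow as the scale becomes finer, but stay below $4s_J$.

A *$j$-cell* is a closed cube of the grid $s_j\mathbf Z^d$, and $Q_j(x)$ is the $j$-cell containing $x$. We abbreviate $s=s_{j_0}$. An instance is *small* if its diameter is at most $s$. Otherwise the instance and its pixels are *large*. We consider only large pixels until the final step.

**Construction.** For $j=J,J-1,\dots,j_0$, we give each large pixel $x$ a multi-affine map $G_j^x:Q_j(x)\to\mathbf R^k$, starting from $G_{J+1}^x=0$.

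For a corner $v$ of $Q_j(x)$, the *key* of $x$ at $v$ is the triple $(v,P,q)$, where

- $P$ is the piece of $v+[-R_j,R_j]^d$ that contains $x$;
- $q$ is $G_{j+1}^x(v)$, rounded down coordinatewise to $h_j\mathbf Z^k$.

The *$j$-type* of $x$ is the tuple $\tau$ of its $2^d$ keys. Every key that occurs receives an *offset* $\xi\in[0,a_j]^k$, to be chosen in Section 3.2. Let $H_\tau$ be the multi-affine map with corner values $q$, and $G_\tau$ the one with corner values $q+\xi$. Set $G_j^x=G_\tau$.

**Lemma 1 (Slow Variation).** *The following hold for every choice of offsets. Here $\tau$ is the $j$-type of $x$, and $L=4d$.*

1. *On $Q_j(x)$, we have $|H_\tau-G_{j+1}^x|\le h_j$ and $|G_\tau-H_\tau|\le a_j$.*
2. *The maps $H_\tau$ and $G_\tau$ are $L$-Lipschitz, and $|G_\tau|\le2s_J$.*
3. *If $x,y$ lie in the same piece of a window, then $G_j^x=G_j^y$ on $Q_j(x)\cap Q_j(y)$.*
4. *Pixels of different instances share no key.*

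**Proof.** The restriction of $G_{j+1}^x$ to $Q_j(x)$ is multi-affine, so it suffices to check claim 1 at the corners, where it is immediate.

Both $H_\tau-G_{j+1}^x$ and $G_\tau-G_{j+1}^x$ have corner values of norm at most $a_j$. They are therefore $(2da_j/s_j)$-Lipschitz. Claim 2 follows from $\sum_j a_j/s_j\le2$ and $\sum_j a_j\le2s_J$.

For claim 3, let $v$ be a corner of the common face. By induction, $G_{j+1}^x(v)=G_{j+1}^y(v)$. As $R_j\ge s_j+1$, the box around $v$ contains the window, so $x$ and $y$ lie in the same piece of that box. Thus their keys at $v$ agree.

Claim 4 holds because each piece lies in a single instance. ∎

### 3.2. Separating Instances (thus Avoiding False Merges)

We will show that independent uniform offsets work with positive probability in each bounded region. The next lemma turns this into a deterministic local choice. It is a grid version of [6, Theorem 3.5], and is proved in Suppl. Sec. 1.

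**Lemma 2 (Local Choice).** *Attach finitely many independent random variables to each vertex of a cubical grid, identified with $\mathbf Z^d$. Attach finitely many Borel events to each cell, each determined by a specified set of variables at the corners of that cell. Suppose that each event has probability at most $p$ and shares variables with at most $\Delta$ events, itself included, where $\Delta\ge1$ and*

$$p\,(\mathrm e\Delta)^{2^d}<1.$$

*Then there is an assignment of values under which no event occurs. The values at a vertex $v$ can be taken to depend only on $v\bmod f$ and on the variables and events within $C$ cells of $v$, described relative to $v$.*

A *$j$-bin* is a set $b_j(n+[0,1)^k)$ with $n\in\mathbf Z^k$. We write $u_z$ for the center of a unit cell $z$. A type *occurs in $z$* if it is the type of a large pixel in $z$. Define

$$\rho_J=2^{dk},\qquad \rho_{j-1}=\rho_j\big(1+2^{d+1}/T_{j-1}\big)^{2k+1}.$$

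Since $\sum_{j\ge1}1/T_j\le1$, the numbers $\rho_j$ are bounded by a constant that depends only on $d$ and $k$.

**Lemma 3 (Bounded Density).** *If $j_0$ is a sufficiently large constant, the offsets at scales $J,\dots,j_0+1$ can be chosen by Lemma 2 so that the following holds for all $j_0\le j<J$.*

> $(\mathrm D_j)$ *For every unit cell $z$ and every $j$-bin $B$, at most $\rho_jb_j^k$ of the $j$-types $\tau$ occurring in $z$ satisfy $H_\tau(u_z)\in B$.*

**Proof.** Let $j_0<j\le J$. Suppose that the coarser offsets are fixed and, if $j<J$, that $(\mathrm D_j)$ holds. Draw the offsets at scale $j$ independently and uniformly. We show that they can be chosen to give $(\mathrm D_{j-1})$. Write $T,b,h$ for $T_{j-1},b_{j-1},h_{j-1}$. The constants in this proof do not depend on $j_0$.

*Step 1: Expected density.* Fix a unit cell $z$. For the $j$-types $\tau$ occurring in $z$, the random vectors $G_\tau(u_z)-H_\tau(u_z)$ all have the same law. Let $\lambda\ge2^{-d}$ be the largest interpolation weight at $u_z$. Conditioning on the offsets at the other corners shows that this law is a mixture of uniform laws on cubes of side $\lambda a_j$.

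Let $\Phi$ be the sum, over these types, of the probability densities of $G_\tau(u_z)$. We claim that

$$\Phi\le\rho_j\big(1+2^{d+1}/T\big)^k.\tag{3}$$

For $j<J$, a cube of side $\lambda a_j$ meets at most $(\lambda a_j/b_j+2)^k$ bins. Hence $(\mathrm D_j)$ gives

$$\Phi\le\frac{\rho_jb_j^k\,(\lambda a_j/b_j+2)^k}{(\lambda a_j)^k}=\rho_j\Big(1+\frac{2}{\lambda T_j}\Big)^k,$$

which implies (3).

For $j=J$, pixels in the same piece of $z$ have the same type. A large instance is connected and not contained in $z$, so each of its pieces in $z$ reaches the outermost pixel layer of $z$. Thus at most $2dK^{d-1}\le a_J^k$ types occur in $z$. Each has density at most $(2^d/a_J)^k$, and (3) follows again.

*Step 2: Independent groups.* Let $U$ be the $j$-cell containing $z$, enlarged by $R_j$ in every direction. It contains the boxes that define the keys at scale $j$ of the pixels in $z$. We can therefore group the $j$-types occurring in $z$ by the piece of $U$ that contains their pixels, and different groups share no key.

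Since $R_{j-1}=R_j+s_j$, the box $U$ is in turn contained in each box that defines a key at scale $j-1$ of a pixel in $z$. So within one group, the keys at scale $j-1$ at a given corner differ only in their entries $q$. In particular, for pixels in $z$, the $(j-1)$-type is determined by the $j$-type and the offsets of its keys.

Fix a $(j-1)$-bin $B$. For a group $g$, let $X_g$ count the distinct $(j-1)$-types $\tau'$ that arise from $g$ in $z$ and satisfy $H_{\tau'}(u_z)\in B$. The variables $X_g$ are independent, and their sum $X$ bounds the count in $(\mathrm D_{j-1})$.

By Lemma 1, every entry $q$ of a counted type is a point of $h\mathbf Z^k$ within $Ls_{j-1}$ of $B$. There are at most $(CT^3)^k$ such points, so

$$0\le X_g\le M:=C\,T^{3k2^d}.$$

*Step 3: Concentration.* Each type counted in $X$ comes from a $j$-type $\tau$ with $G_\tau(u_z)$ within $h$ of $B$, and each $\tau$ accounts for at most one. By (3),

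$$\mathbb E X\le\mu:=\rho_j\big(1+2^{d+1}/T\big)^k(b+2h)^k.$$

Since $h=b/T$, we have $b^k\le\mu$ and $(1+1/T)\mu\le\rho_{j-1}b^k$.

The Chernoff bound [5] states that a sum of independent $[0,M]$-valued variables with mean at most $\mu$ exceeds $(1+\varepsilon)\mu$ with probability at most $\exp(-\varepsilon^2\mu/(3M))$, for $0<\varepsilon\le1$. With $\varepsilon=1/T$ and our choice of $m$,

$$\Pr\big[X>\rho_{j-1}b^k\big]\le\exp\big(-c\,T^{(m-2)k-3k2^d-2}\big)=\exp\big(-c\,T^{3k-2}\big)\le \mathrm e^{-cT}.\tag{4}$$

*Step 4: Dependencies.* Only types with $H_\tau(u_z)$ within $2a_j$ of $B$ can contribute to $X$. Discard the pair $(z,B)$ if there is no such type. Otherwise, attach the event in (4) to the $j$-cell containing $z$. Its variables are the offsets of these types.

Suppose that the events of $(z,B)$ and $(z',B')$ share a key $(v,P,q)$. Then $z$ and $z'$ lie within $s_j$ of $v$, and $B$ and $B'$ are at distance at most $Ls_j+2a_j$ from $q$. So we may take

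$$\Delta=Cs_j^{d+k}=C(fT)^{m(d+k)}.$$

This is polynomial in $T$, whereas (4) is exponentially small. Since $T\ge f^{j_0}$, Lemma 2 applies at every scale once $j_0$ is large enough. ∎

From now on $j_0$ is fixed, so $s$, $a_{j_0}$, $b_{j_0}$ and $h_{j_0}$ are constants. *Cell* means $j_0$-cell, and we write $Q(x)=Q_{j_0}(x)$ and $G^x=G_{j_0}^x$. A cell counts as a face of itself.

**Lemma 4 (Separation).** *There is a constant $\gamma\in(0,1]$ such that the offsets at scale $j_0$ can be chosen by Lemma 2 with the following property. Let $x,y$ be large pixels of different instances. Let $F\subset Q(x)$ and $F'\subset Q(y)$ be faces of a common cell, of equal dimension less than $k$, and let $\sigma:F\to F'$ be an affine isometry. Then*

$$|G^x(u)-G^y(\sigma u)|\ge\gamma\qquad\text{for all }u\in F.$$

**Proof.** For given $v$ and $q$, at most $C$ keys $(v,P,q)$ occur. Indeed, such a key belongs to a type $\tau$ that occurs in one of the $(2s)^d$ unit cells $z$ around $v$ and has $|H_\tau(u_z)-q|\le Ls$. By $(\mathrm D_{j_0})$, there are at most $C$ such types.

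Draw the offsets independently and uniformly. Consider $F,F',\sigma$ as in the statement, the keys of some type at the corners of $F$, and the keys of some type at the corners of $F'$, such that these two families of keys are disjoint. Let $g$ and $g'$ interpolate their values $q+\xi$. Attach to the common cell the event

$$|g(u)-g'(\sigma u)|<\gamma\quad\text{for some }u\in F.$$

Events are indexed by the cell, $F,F',\sigma$ and the two families of keys. Discard those that are impossible even for $\gamma=1$. In each remaining event, all entries $q$ lie within $C$ of each other, by Lemma 1. The bound on the number of keys then gives $\Delta\le C$, independently of $\gamma$.

Take a $\gamma$-net of $F$ with at most $C\gamma^{-\dim F}$ points. If the event occurs, then $|g(u)-g'(\sigma u)|<(2L+1)\gamma$ at some net point $u$. For fixed $u$, condition on all offsets except the one with the largest weight in $g(u)$. This offset does not enter $g'$, so the inequality has probability at most $C\gamma^k$.

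Hence the event has probability at most $C\gamma^{k-\dim F}\le C\gamma$, and Lemma 2 applies for a small constant $\gamma$. By claim 4 of Lemma 1, all pairs $x,y$ in the statement are covered. ∎

### 3.3. Realization by a U-Net

**Lemma 5 (Embedding of Large Instances).** *Let $k\ge k^*$ and let $\eta$ be sufficiently small. There are points $\pi(x)\in Q(x)$, determined relative to $Q(x)$ by the position of $x$ in that cell and the boundary map on it, with the following property. For large pixels $x,y$ in a common window, $E(x)=G^x(\pi(x))$ satisfies*

$$
\begin{aligned}
|E(x)-E(y)|&\le C\eta &&\text{if they lie in the same piece of the window,}\\
|E(x)-E(y)|&\ge\gamma-C\eta &&\text{if they lie in different instances.}
\end{aligned}\tag{5}
$$

**Proof. Part I: $k\ge d+1$.** Take $\pi(x)=x$. The face $F=Q(x)\cap Q(y)$ contains a point $u$ within $\eta$ of both pixels: in each coordinate, take the grid value that separates $x_i$ from $y_i$ if there is one, and $x_i$ otherwise.

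If $x,y$ lie in the same piece, then $G^x(u)=G^y(u)$ by Lemma 1. If they lie in different instances, then $|G^x(u)-G^y(u)|\ge\gamma$ by Lemma 4, since $\dim F\le d<k$. The Lipschitz bound gives (5).

**Part II: $d=k=2$.** Here Lemma 4 only separates instances on the edges of cells. Planarity allows us to choose $\pi$ so that it takes values on edges wherever two large instances meet a window. The construction is given in Suppl. Sec. 2. ∎

**Proof of Theorem 1(c).**

*Small instances.* Number the residue classes of pixels modulo $f^2sK$, in pixel units, by $1,2,\dots$. If the lexicographically first pixel of a small instance lies in class $i$, give the whole instance the embedding $(-2s_J-i,0,\dots,0)$.

If two small instances meet a common window, their first pixels are at most $(2s+1)K<f^2sK$ pixels apart in each coordinate, so their classes differ. Large pixels have $|E|\le2s_J$. Hence (5) now holds for all pixels.

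*Margins.* By (5), each embedding lies within $C\eta$ of the mean of its piece, and the means of pieces of different instances are at least $\gamma-C\eta$ apart. Let $K$ be the least power of $f$ for which $\eta=w/K$ is below a sufficiently small constant. Then $K\le Cw$. As all norms on $\mathbf R^k$ are equivalent, a constant multiple of $E$ is $w$-exact.

*Locality.* The piece of $x$ in the box of radius $s+1$ around $x$ reveals whether its instance is small, and in that case is the whole instance. All other pieces in the construction are taken in boxes of diameter at most $Cs_J$. By Lemma 2, the map $G_j^x$, described relative to $x$, is therefore determined by

- the position of $x$ modulo $fs_J$,
- the boundary map within $Cs_J$ of $x$, and
- the maps $G_{j+1}^y$ with $|y-x|\le Cs_j$.

Only the last distance accumulates over the scales, and $\sum_js_j\le2s_J$.

Return to pixel units, and define $l$ by $f^l=fs_JK$. This is a multiple of $f^2sK$. We have shown that $E(x)$ is a function of $x\bmod f^l$ and of the boundary pattern on $x+[-r,r]^d$, for some $r\le Cs_JK$. By (2),

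$$r+f^l\le C\,w^{1+(d-1)/k}.\tag{6}$$

*Weights.* We use the location awareness found in [19, Corollary 5]. Take kernel size 1 in all ordinary convolutions before the last block, and let the bottleneck output the constant 1. A transposed convolution with kernel size and stride $f$ can turn the one-hot code of a position modulo $f^i$ into the one-hot code of the upsampled position modulo $f^{i+1}$. After $l$ such steps, each pixel holds the code of $x\bmod f^l$. The top skip connection supplies the boundary map, and the other skip connections get weight zero.

In the last block, use a convolution of kernel size $2r+1$ with one channel for each pair of a residue and a boundary pattern. All its inputs are binary. A ReLU applied to one minus the number of mismatches therefore computes the indicator of that pair. The linear output layer maps each indicator to the required embedding. The receptive radius is at most $r+f^l$, and (6) completes the proof. ∎

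## 4. Practical Impact

### 4.1. Tile-and-Stitch and Coordinate Inputs

**Corollary 1 (No False Splits or Merges).** *Let $k\ge k^*$, $w\ge2$ and $\delta_{\rm d}>2\delta_{\rm v}$. Run the U-Net of Theorem 1(c) with output tiles whose size is a multiple of $f^l$. Then the loss vanishes on all $w$-windows, including those across stitching boundaries. Joining adjacent pixels with $\|E(x)-E(y)\|\le2\delta_{\rm v}$ recovers every instance exactly.*

**Proof.** For such tiles and valid convolutions, the stitched output equals the whole-image output [19, Corollary 4]. Adjacent pixels of one instance lie in the same piece of a window, so their embeddings are at most $2\delta_{\rm v}$ apart. For adjacent pixels of different instances, the distance is at least $2\delta_{\rm d}-2\delta_{\rm v}>2\delta_{\rm v}$. ∎

**Corollary 2 (Coordinates Are Not Needed).** *For large $w$, coordinate inputs do not lower the embedding dimension required for $w$-exactness, and they lower the required receptive radius by at most a constant factor.*

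**Proof.** Parts (a) and (b) of Theorem 1 allow arbitrary dependence on coordinates, whereas the U-Net in (c) receives none. ∎

### 4.2. Noise

In the experiments of [19], slight input noise enables a U-Net to distinguish objects spaced at multiples of $f^l$. Noise does not remove the obstruction of Theorem 1(a).

**Corollary 3 (Noise Does Not Replace a Dimension).** *Let $d\ge3$ and $k\le d$. Consider a rule of radius $r$ that also depends measurably on random noise, drawn independently of the segmentation. There is a segmentation on which, with probability one, infinitely many 8-windows contain pieces of different instances whose embeddings have intersecting convex hulls.*

**Proof.** Fix the noise. The proof of Theorem 1(a) gives a sign pattern that forces such a window, on a finite set of blocks that depends only on $d$ and $r$. The same proof gives such a pattern on each translate of this set.

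Draw the signs $\chi(n)$ independently and uniformly. Among infinitely many disjoint translates, almost surely infinitely many carry their pattern. By Fubini's theorem, almost every $\mathcal S_\chi$ has the stated property. ∎

### 4.3. Number of Levels

Theorem 1(c) uses one large kernel. For networks with only small kernels, the theorem determines the depth.

**Corollary 4 (Optimal Number of Levels).** *Let $k\ge k^*$. Consider U-Nets with at most two convolutions of kernel size at most 3 per block, which downsample by convolutions of kernel size and stride $f$. The least number of levels of a $w$-exact instance is*

$$l=\Big(1+\frac{d-1}{k}\Big)\log_f w+O(1).$$

**Proof.** Such a network has radius at most $Cf^l$, so Theorem 1(b) gives the lower bound.

Conversely, increase $l$ in (6), if necessary, until $f^l\ge r$. The strided convolutions can stack each input block of side $f^l$ into the channels of one bottleneck pixel. A convolution of kernel size 3 then sees all data that determine the embeddings in that block. Pattern indicators followed by a second convolution compute these embeddings, as before. Adding a constant vector makes them nonnegative, so that they pass through ReLUs unchanged. The transposed convolutions distribute them to their pixels. ∎

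## 5. Discussion and Conclusion

The debate on metric learning has centered on shift equivariance. For objects larger than the receptive field, Theorem 1 shows that the limits are set by locality. The periodic position code of a U-Net is as useful as absolute coordinates, but no position code lets distant parts of an object agree on an embedding in advance. Reconciling them costs a factor $w^{(d-1)/k}$ in receptive radius and, in volumes, a fourth embedding dimension.

For volumes, the required radius grows like $w^{3/2}$ with four embedding dimensions, and like $w^{9/8}$ with the sixteen used on benchmark data in [19]. Embeddings that consist of a pixel's position plus a predicted displacement, as in the basic semi-convolutional operator of [16], have $k=d$. In volumes they therefore cannot be exact, whatever the receptive field.

These are worst-case statements about capacity. The lower bounds use same-looking objects that are longer than the receptive field. They do not apply to data sets of small objects such as nuclei, or to networks with global operations. The upper bound assumes connected instances with visible boundaries, and its U-Net stores a table whose size is exponential in the volume of the receptive field. We have not shown that narrow networks attain the same bounds, or that training finds exact embeddings. The smallest period is also open when large kernels are allowed: the segmentation into single pixels forces $f^l\ge w$ by [19, Corollary 3], while our construction uses $f^l$ of order $w^{1+(d-1)/k}$.

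## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] S. Balasubramanian, M. Davydova, and T.-C. Lin. A passive self-correcting quantum memory in three dimensions. arXiv:2605.10943, 2026.

[3] L. Chen, M. Strauch, and D. Merhof. Instance segmentation of biomedical images with an object-aware embedding learned with local constraints. In *MICCAI*, 2019.

[4] B. De Brabandere, D. Neven, and L. Van Gool. Semantic instance segmentation with a discriminative loss function. arXiv:1708.02551, 2017.

[5] D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[6] M. Fischer and M. Ghaffari. Sublogarithmic distributed algorithms for Lovász local lemma, and the complexity hierarchy. arXiv:1705.04840, 2017.

[7] G. Grimmett. *Percolation*. Springer, 2nd edition, 1999.

[8] M. Gromov and L. Guth. Generalizations of the Kolmogorov–Barzdin embedding estimates. *Duke Mathematical Journal*, 161, 2012.

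[9] Y.-C. Hsu, Z. Xu, Z. Kira, and J. Huang. Learning to cluster for proposal-free instance segmentation. arXiv:1803.06459, 2018.

[10] S. Kong and C. Fowlkes. Recurrent pixel embedding for instance grouping. In *CVPR*, 2018.

[11] V. Kulikov, V. Yurchenko, and V. Lempitsky. Instance segmentation by deep coloring. arXiv:1807.10007, 2018.

[12] K. Lee, R. Lu, K. Luther, and H. S. Seung. Learning and segmenting dense voxel embeddings for 3D neuron reconstruction. arXiv:1909.09872, 2019.

[13] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14, 1994.

[14] K. Luther and H. S. Seung. Learning metric graphs for neuron segmentation in electron microscopy images. In *ISBI*, 2019.

[15] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[16] D. Novotny, S. Albanie, D. Larlus, and A. Vedaldi. Semi-convolutional operators for instance segmentation. In *ECCV*, 2018.

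[17] E. Portnoy. Local quantum codes from subdivided manifolds. arXiv:2303.06755, 2023.

[18] O. Ronneberger, P. Fischer, and T. Brox. U-Net: Convolutional networks for biomedical image segmentation. In *MICCAI*, 2015.

[19] J. L. Rumberger, X. Yu, P. Hirsch, M. Dohmen, V. E. Guarino, A. Mokarian, L. Mais, J. Funke, and D. Kainmueller. How shift equivariance impacts metric learning for instance segmentation. In *ICCV*, 2021. arXiv:2101.05846.

[20] R. Sun et al. Disco: Densely-overlapping cell instance segmentation via adjacency-aware collaborative coloring. arXiv:2602.05420, 2026.

[21] A. Syed, A. Nambiar, and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

# Supplementary Material

## 1. Proof of Lemma 2

We use the symmetric Lovász local lemma [1]. It states that finitely many events on independent variables can be avoided simultaneously if each has probability at most $1/(\mathrm e\Delta)$ and shares variables with at most $\Delta-1$ others. We may assume $p>0$.

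Process the $f^d$ residue classes of vertices modulo $f$ in a fixed order, one per round. A cell has at most one corner in each class. We maintain the following invariant: if $i$ corners of a cell have been processed, then each of its events has conditional probability at most $p(\mathrm e\Delta)^i$. Conditional probabilities are defined by integrating over the unassigned variables.

Let $v$ be a vertex of the current class. For each event of a cell at $v$, consider the auxiliary event that drawing the variables at $v$ violates its invariant. By Markov's inequality, this has probability at most $1/(\mathrm e\Delta)$. Each auxiliary event shares variables with at most $\Delta-1$ others. The local lemma provides values at $v$ that avoid all of them. Select such values by a fixed function of the data in the cells at $v$, described relative to $v$. Vertices of the same class share no cell, so their choices do not interfere.

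After the last round, each event has conditional probability 0 or 1. By the invariant it is less than 1, so no event occurs. Each round extends the range of dependence by one cell, which gives the locality claim. ∎

## 2. Proof of Lemma 5, Part II

Let $d=k=2$ and $\eta<s/28$. We describe positions in a cell $Q$ in units of $s/7$, so that $Q=[0,7]^2$. Distances such as $\eta$ keep their original units. The four *corridors* of $Q$ are

$$[1,6]\times[2,3],\qquad[1,6]\times[4,5],\qquad[2,3]\times[1,6],\qquad[4,5]\times[1,6].$$

A corridor is *crossed* if one of its pieces comes within $\eta$ of both short sides.

In each cell we choose a closed rectangle $Z$ in its interior and a Lipschitz map $\psi:Q\to Q$. The map will be the identity on $\partial Q$ and will send $Q\setminus\operatorname{int}Z$ into $\partial Q$.

**Cells in which all corridors are crossed.** Take a crossing path in each corridor. Each horizontal path meets each vertical path, and lattice paths that meet share a pixel. So all four paths lie in one instance $A$.

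Their union contains a closed curve made of four arcs, which lie in $\{x_2\le3\}$, $\{x_1\ge4\}$, $\{x_2\ge4\}$ and $\{x_1\le3\}$, respectively. This curve winds once around every point of $(3,4)^2$. A large instance is not contained in $Q$. If it meets $(3,4)^2$, it must therefore meet the curve, and so it equals $A$.

Let $Z=[3\frac14,3\frac34]^2$. Let $\psi$ dilate $Z$ onto $Q$ and project the rest of $Q$ radially onto $\partial Q$. Set $\pi=\psi$ on this cell.

**Cells in which some corridor is not crossed.** Let $Z$ be the first such corridor. Let $t:Z\to[0,1]$ be the affine function that equals 0 on one long side and 1 on the other. Let $\omega^-,\omega^+:[0,1]\to\partial Q$ be the two constant-speed boundary arcs from $(0,0)$ to $(7,7)$. The reflection $\sigma$ in the diagonal exchanges them.

Name the short sides $Z^-$ and $Z^+$. Define $\psi$ on $\partial Z$ to be $(0,0)$ where $t=0$, to be $(7,7)$ where $t=1$, and to be $\omega^\pm\circ t$ on $Z^\pm$. Choose the names so that $\psi:\partial Z\to\partial Q$ has degree one.

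The identity on $\partial Q$ also has degree one. The two maps therefore extend to a Lipschitz map from the annulus $Q\setminus\operatorname{int}Z$ to $\partial Q$: lift both to angle functions and interpolate linearly across the annulus. Extend this over $Z$ to any Lipschitz map into $Q$.

Give a pixel in $Z$ the sign $-$ if its piece of $Z$ comes within $\eta$ of $Z^-$, and the sign $+$ otherwise. Since $Z$ is not crossed, all pixels of $Z$ within $\eta$ of $Z^\pm$ have sign $\pm$. Set

$$\pi(x)=\begin{cases}\omega^\pm(t(x))&\text{if }x\in Z\text{ has sign }\pm,\\ \psi(x)&\text{if }x\notin Z.\end{cases}$$

There are five possible rectangles $Z$, and we fix one map $\psi$ for each. The maps of all cells then join to a $C$-Lipschitz map $\psi$ of the plane.

**Verification of (5).** Let $x,y$ be large pixels of a window, and let $W$ be the convex hull of that window.

*Case 1: $W\subset Z$ in a cell whose corridors are all crossed.* Then $x$ and $y$ both belong to $A$. If they lie in the same piece, then $G^x=G^y$ by Lemma 1 and $|\pi(x)-\pi(y)|\le C\eta$. This gives (5).

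*Case 2: $W\subset Z$ in a cell with an uncrossed corridor.* If $x,y$ lie in the same piece of the window, they have the same sign, and we conclude as in Case 1.

Suppose that they lie in different instances. The point $u=\pi(x)$ lies on an edge $F$ of the cell. The point $\pi(y)$ is within $C\eta$ of $u$ if the signs agree, and within $C\eta$ of $\sigma u$ otherwise. Apply Lemma 4 to the identity of $F$ or to $\sigma:F\to\sigma F$, respectively. Together with the Lipschitz bound, this gives (5).

*Case 3: $W$ is not contained in any rectangle $Z$.* We first show that $|\pi(x)-\psi(x)|\le C\eta$, and likewise for $y$. This needs proof only if $x$ lies in a chosen uncrossed corridor $Z$. In that case $W$ contains a point $p\in\partial Z$. If $p$ is on a long side, both points $\omega^\pm(t(x))$ lie within $C\eta$ of $\psi(p)$. If $p\in Z^\pm$, then $x$ has sign $\pm$, and again $\pi(x)$ lies within $C\eta$ of $\psi(p)$. The claim follows because $\psi$ is Lipschitz.

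As $W$ is connected and the rectangles $Z$ are disjoint and closed, $W$ contains a point outside all of them. The map $\psi$ sends this point to a grid line. So $\pi(x)$ and $\pi(y)$ lie within $C\eta$ of each other and of a grid line.

Consequently, there is a point $u$ within $C\eta$ of both that lies in a common face of $Q(x)$ and $Q(y)$ of dimension at most one. If the two cells coincide, take the boundary point nearest to $\pi(x)$. Otherwise take $u_i$ to be the common grid value in each coordinate in which the cells differ, and $u_i=\pi(x)_i$ in any other coordinate.

If $x,y$ lie in the same piece, Lemma 1 gives $G^x(u)=G^y(u)$. If they lie in different instances, Lemma 4 gives $|G^x(u)-G^y(u)|\ge\gamma$. The Lipschitz bound yields (5). ∎
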